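# A Direction-Length Proof of the Analytical Solution for the Tree Structured Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Liu and Ye that the Moreau-Yosida regularization of the tree structured group Lasso is solved exactly by one pass of group shrinkage, from the leaves to the root. The earlier proofs known to us certify the output with subgradients or dual variables. In this paper, we give a proof that uses no convex analysis. The key observation is that the Euclidean norm is constant on spheres, so the penalty of a node changes the best length of its block and leaves the best direction alone. The whole proof consists of (1) minimizing a quadratic in one variable, and (2) adding the penalties one node at a time. It yields existence and uniqueness together with the formula, and it remains valid when nonconvex homogeneous penalties are attached to the leaves.

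## 1 Introduction

A standard way to obtain a structured sparse model is to solve

$$\min_{\mathbf x}\; l(\mathbf x)+\lambda\phi(\mathbf x),\tag{1}$$

with a differentiable convex loss $l$, a parameter $\lambda>0$, and a penalty $\phi$ that encodes the structure. In the tree structured group Lasso [13], $\phi$ is a weighted sum of Euclidean norms over a hierarchy of groups. Each iteration of a proximal method for (1) solves the special case $l(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|^2$. Liu and Ye [9, Theorem 1] gave an analytical solution for this case, and verified it by summing subgradients along the paths from the leaves to the root. Jenatton et al. [7] obtained the same solution independently through conic duality.

Later work traced the result to a composition rule. If a multiple of the Euclidean norm is added to a convex positively homogeneous penalty, the new proximal point is a shrinkage of the old one. Yu [12, Theorems 1 and 4] proved this rule from an invariance of subdifferentials and applied it to trees. That is the simplest earlier proof we know. Forms of the rule were also given by Briceño-Arias and Combettes [2] (see also [3, Proposition 3.14]), by Haeffele and Vidal [4, Proposition 5], and recently by Yu and Jin [11, Proposition 1]. All of them rely on convex analysis.

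In this paper, we keep the reduction to the composition rule, as in [12], and prove the rule by separating the direction of a vector from its length. This change of variables has been used for other proximal problems. Jia et al. [8] applied it to scale invariant penalties and, as we recall, Liu and Pong [10] applied it to the $\ell_1-\ell_2$ penalty. In related work, Huang and Yan [5] showed by a Lagrangian argument that a unit ball constraint only rescales a proximal point of a positively homogeneous penalty, convex or not. Our contributions are (1) a self-contained proof of the full theorem of Liu and Ye without subgradients, duality or convexity, and (2) an extension to nonconvex leaf penalties by the same argument.

## 2 The Grouped Tree Structure Penalty

We first recall the setting of [9].

**Definition 1.** *An index tree of depth $d$ is a rooted tree whose nodes at depth $i=0,\dots,d$ are index sets $G^i_1,\dots,G^i_{n_i}$. The root is $G^0_1=\{1,\dots,p\}$, distinct nodes of equal depth are disjoint, and every non-root node is a subset of its parent.*

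Given weights $w^i_j\ge0$, the penalty is

$$\phi(\mathbf x)=\sum_{i=0}^d\sum_{j=1}^{n_i}w^i_j\,\|\mathbf x_{G^i_j}\|,\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and $\mathbf x_G$ is the restriction of $\mathbf x\in\mathbb R^p$ to $G$. Weights may vanish, leaves may have different depths, and the children of a node need not cover it. Empty nodes have no effect, and we discard them.

List the nodes as $H_1,\dots,H_N$, level by level from depth $d$ to depth $0$. The only property of the tree that we need is

$$r<k\quad\Longrightarrow\quad H_r\subseteq H_k\ \text{ or }\ H_r\cap H_k=\emptyset.\tag{3}$$

Indeed, $H_r$ is contained in a node at the depth of $H_k$, namely itself or an ancestor. That node is either $H_k$ or disjoint from $H_k$.

## 3 Solving the Moreau-Yosida Regularization

Let $\mu_k\ge0$ be $\lambda$ times the weight of $H_k$. For a given $\mathbf v\in\mathbb R^p$, the problem to be solved is

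$$\min_{\mathbf x}\Big\{f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf v\|^2+\sum_{k=1}^N\mu_k\|\mathbf x_{H_k}\|\Big\}.\tag{4}$$

### 3.1 The Analytical Solution

Write $s_+=\max(s,0)$. For $\mu\ge0$, the shrinkage $S_\mu$ shortens a vector by $\mu$, stopping at zero:

$$S_\mu(t\mathbf e)=(t-\mu)_+\,\mathbf e\qquad(t\ge0,\ \|\mathbf e\|=1).\tag{5}$$

Algorithm 1 is the procedure of [9], written with a single working vector.

---

**Algorithm 1** Shrinkage from the leaves to the root [9]

---

**Input:** $\mathbf v\in\mathbb R^p$, the nodes $H_1,\dots,H_N$, and the thresholds $\mu_1,\dots,\mu_N$

**Output:** $\mathbf u\in\mathbb R^p$

1. Set $\mathbf u=\mathbf v$.
2. For $k=1,\dots,N$, replace $\mathbf u_{H_k}$ by $S_{\mu_k}(\mathbf u_{H_k})$ and keep the other entries.

---

For example, take the nodes $\{1\},\{1,2\},\{3\},\{1,2,3\}$, all thresholds equal to $1$, and $\mathbf v=(4,4,4)$. The first update gives $(3,4,4)$. The next two give $(2.4,3.2,3)$, which has length $5$. The root shortens this vector to length $4$, and the output is $(1.92,2.56,2.4)$.

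The theorem to be proved is the following.

**Theorem 1** (Liu and Ye [9]). *Problem (4) has exactly one solution, and it is the output of Algorithm 1.*

We need one lemma. A function $g$ is *positively homogeneous* if $g(t\mathbf z)=t\,g(\mathbf z)$ for all $\mathbf z$ and all $t\ge0$. Throughout, $\arg\min$ denotes the set of all global minimizers.

**Lemma 1.** *Let $F(\mathbf z)=\frac12\|\mathbf z-\mathbf a\|^2+g(\mathbf z)$, where $\mathbf a\in\mathbb R^m$, $m\ge1$, and $g:\mathbb R^m\to\mathbb R$ is continuous and positively homogeneous. Then, for every $\mu\ge0$,*

$$\arg\min\,(F+\mu\|\cdot\|)=S_\mu(\arg\min F).$$

**Proof**: Write $\mathbf z=t\mathbf e$ with $t\ge0$ and $\|\mathbf e\|=1$, and put $h(\mathbf e)=\langle\mathbf a,\mathbf e\rangle-g(\mathbf e)$. Then

$$F(\mathbf z)+\mu\|\mathbf z\|=\tfrac12\|\mathbf a\|^2+\tfrac12t^2-t\,\big(h(\mathbf e)-\mu\big).\tag{6}$$

Let $M$ be the maximum of the continuous function $h$ on the unit sphere, and let $E$ be the set where it is attained. Neither depends on $\mu$. For each $t>0$, the directions that minimize (6) are exactly those in $E$, and for $t=0$ the direction is immaterial. For $\mathbf e\in E$, the only $t\ge0$ that minimizes (6) is $(M-\mu)_+$. Hence

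$$\arg\min\,(F+\mu\|\cdot\|)=(M-\mu)_+\,E.$$

The case $\mu=0$ reads $\arg\min F=M_+E$. By (5), $S_\mu$ maps $M_+E$ onto $(M-\mu)_+E$. $\square$

**Proof of Theorem 1**: For $k=0,\dots,N$, let

$$f_k(\mathbf x)=\tfrac12\|\mathbf x-\mathbf v\|^2+\sum_{r\le k}\mu_r\|\mathbf x_{H_r}\|.$$

Fix $k\ge1$, and split $\mathbf x$ into $\mathbf z=\mathbf x_{H_k}$ and the remaining entries $\mathbf y$, if there are any. By (3), each norm with $r<k$ involves only $\mathbf z$ or only $\mathbf y$. Thus

$$f_{k-1}(\mathbf x)=F(\mathbf z)+R(\mathbf y),\qquad f_k(\mathbf x)=F(\mathbf z)+\mu_k\|\mathbf z\|+R(\mathbf y),\tag{7}$$

where $R$ collects the terms in $\mathbf y$, and $F$ is as in Lemma 1, with $\mathbf a=\mathbf v_{H_k}$ and $g$ the sum of the earlier penalties inside $H_k$. The two blocks are minimized independently. By Lemma 1, applying $S_{\mu_k}$ to $\mathbf z$ and keeping $\mathbf y$ therefore maps $\arg\min f_{k-1}$ onto $\arg\min f_k$. This map is the $k$-th update of Algorithm 1. Since $\arg\min f_0=\{\mathbf v\}$ and $f_N=f$, we obtain $\arg\min f=\{\mathbf u\}$, where $\mathbf u$ is the output. $\square$

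The proof of the main theorem is now complete. The next two subsections are supplements.

### 3.2 Nonconvex Penalties on the Leaves

Since the argument never uses convexity, it proves more. For each leaf $L$, let $\psi_L:\mathbb R^{|L|}\to\mathbb R$ be continuous and positively homogeneous, and put $\psi(\mathbf x)=\sum_L\psi_L(\mathbf x_L)$. Nonconvex examples are $\|\cdot\|_1-\|\cdot\|$ and the quasi-norms $\|\cdot\|_q$ with $0<q<1$.

**Theorem 2.** *The global minimizers of $f+\psi$ are exactly the vectors obtained by running Step 2 of Algorithm 1 from a global minimizer of $\frac12\|\mathbf x-\mathbf v\|^2+\psi(\mathbf x)$.*

**Proof**: A leaf $L$ is contained in or disjoint from each node $H_k$. If $L$ is at least as deep as $H_k$, the argument for (3) applies. Otherwise, the ancestor of $H_k$ at the depth of $L$ has a child, so it is a node other than $L$ and is disjoint from $L$.

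Consequently, the splitting (7) persists when $\psi$ is added to every $f_k$, with each $\psi_L$ joining either $g$ or $R$. By Lemma 1, the $k$-th update maps $\arg\min(f_{k-1}+\psi)$ onto $\arg\min(f_k+\psi)$. Composing the updates gives the claim. $\square$

### 3.3 The Range of Useful Values of $\lambda$

The second theorem of [9] can also be read off along rays. Its threshold is the familiar dual norm of the gradient at zero (see, e.g., [1]), and we include the argument only for completeness.

**Theorem 3** ([9, Theorem 2]). *Let $\mathbf v=-l'(\mathbf 0)$. Then $\mathbf 0$ solves (1) if and only if it solves (4). Suppose further that $\mathbf v\ne\mathbf 0$ and that every index lies in a node of positive weight. Then $\mathbf 0$ solves (1) if and only if $\lambda\ge\lambda_{\max}$, where*

$$\lambda_{\max}=\max_{\|\mathbf e\|=1}\frac{\langle\mathbf v,\mathbf e\rangle}{\phi(\mathbf e)}\in(0,\infty).$$

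**Proof**: On the ray $\{t\mathbf e:t\ge0\}$, the objective of (1) is convex in $t$, with right derivative $\lambda\phi(\mathbf e)-\langle\mathbf v,\mathbf e\rangle$ at $t=0$. The same is true of (4). In both problems, therefore, $\mathbf 0$ is optimal exactly when $\langle\mathbf v,\mathbf e\rangle\le\lambda\phi(\mathbf e)$ for all unit vectors $\mathbf e$.

Under the further assumptions, $\phi$ is continuous and positive on the unit sphere. Hence the maximum exists, and the condition becomes $\lambda\ge\lambda_{\max}$. Taking $\mathbf e=\mathbf v/\|\mathbf v\|$ shows that $\lambda_{\max}>0$. $\square$

## 4 Comparison with Earlier Proofs

Table 1 lists what each proof of Theorem 1 requires beyond the nesting of the groups.

Table 1: Ingredients of the proofs of Theorem 1.

| Proof | Optimality established by | Key step | Uniqueness from |
|---|---|---|---|
| Liu and Ye [9] | subdifferential of $f$ | subgradients survive later updates | strong convexity |
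| Jenatton et al. [6, 7] | conic duality | lemma on nested projections | strong convexity |
| Yu [12] | subgradient form of the proximal map | invariance of subdifferentials along rays | strong convexity |
| This paper | direct minimization | identity (6) | identity (6) |

**The Closest Proof** For convex $g$, the argument of [12] takes the minimizer $\mathbf b$ of $F$, sets $\mathbf c=S_\mu(\mathbf b)$, and combines four facts:

1. A convex proximal problem has exactly one solution.
2. That solution is characterized by a subgradient inclusion, here $\mathbf a-\mathbf b\in\partial g(\mathbf b)$.
3. Shrinkage solves the problem with a single group, so that $\mathbf b-\mathbf c\in\mu\,\partial\|\cdot\|(\mathbf c)$.
4. Homogeneity gives $\partial g(\mathbf b)\subseteq\partial g(\alpha\mathbf b)$ for all $\alpha\ge0$, including $\alpha=0$.

Adding the inclusions yields $\mathbf a-\mathbf c\in\partial(g+\mu\|\cdot\|)(\mathbf c)$, and an induction over the tree finishes the proof.

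**What Is Saved** That deduction is short once the four facts are available, but each fact needs its own proof. Our proof of Lemma 1 takes only the work of the third. With $g=0$, it is the elementary derivation of shrinkage for a single group. A general $g$ adds no step, since it merely replaces $\langle\mathbf a,\mathbf e\rangle$ by $h(\mathbf e)$. The other three facts are not needed, and the only analytic input is that a continuous function attains its maximum on a sphere. The convex methods do reach results outside Theorem 1 that we do not address, such as trees of $\ell_\infty$ norms [6].

## 5 Conclusion

In this paper, we have proved the analytical solution of Liu and Ye by direct minimization. When the penalty of a node is added, the optimal direction of its block is unchanged, and the optimal length drops by the threshold or to zero. After every update, the working vector is therefore the unique minimizer for the penalties added so far. The argument uses only continuity, positive homogeneity and the nesting of the groups, so it also covers nonconvex homogeneous penalties on the leaves.

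## References

[1] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106, 2012.

[2] L. M. Briceño-Arias and P. L. Combettes. Convex variational formulation with smooth coupling for multicomponent signal decomposition and recovery. *Numerical Mathematics: Theory, Methods and Applications*, 2(4):485–508, 2009.

[3] P. L. Combettes. Monotone operator theory in convex optimization. arXiv:1802.02694, 2018.

[4] B. D. Haeffele and R. Vidal. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. arXiv:1708.07850, 2017.

[5] X. Huang and M. Yan. Nonconvex penalties with analytical solutions for one-bit compressive sensing. arXiv:1706.01014, 2017.

[6] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 12:2297–2334, 2011.

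[7] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for sparse hierarchical dictionary learning. In *International Conference on Machine Learning*, 2010.

[8] J. Jia, A. Prater-Bennette, and L. Shen. Computing proximity operators of scale and signed permutation invariant functions. arXiv:2404.00713, 2024.

[9] J. Liu and J. Ye. Moreau-Yosida regularization for grouped tree structure learning. In *Neural Information Processing Systems*, 2010.

[10] T. Liu and T. K. Pong. Further properties of the forward-backward envelope with applications to difference-of-convex programming. *Computational Optimization and Applications*, 67(3):489–520, 2017.

[11] J. Yu and B. Jin. Norm-equation methods for structured group-penalized regression. arXiv:2611.25668, 2026.

[12] Y. Yu. On decomposing the proximal map. In *Neural Information Processing Systems*, pages 91–99, 2013.

[13] P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics*, 37(6A):3468–3497, 2009.
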